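# Estimating Unobserved Undirected Networks without Moment Conditions, with an Application to Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for estimating a network from the covariance of outcomes restrict the tails of the shocks. We show that undirected networks need no such restriction. We consider $N$ individuals over $T$ periods, with non-negative links, degrees at most $d$, and row sums bounded away from one. Shocks are independent, and each individual has their own unknown, time-invariant shock distribution with no atom above $3/4$. We construct an estimator whose largest entrywise error is of order $\sqrt{\ln N/T}+d\ln N/T$, and prove a matching lower bound for $2\le d\le N^{1/3}$. If all links weigh at least $\theta$, order $\theta^{-2}\ln N$ periods suffice to find them, which is the order needed with standard normal shocks. For fixed degree and row-sum bounds, we also give a polynomial-time estimator.

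**Keywords:** Networks, heavy tails, minimax rates
**JEL Codes:** C14, C31, D85

## 1 Introduction

Many outcomes that spread through networks, such as riots, defaults and supply disruptions, are far from Gaussian. They are skewed, heavy-tailed, and on different scales for different individuals. Marray (2025) estimates an unobserved network from the sample covariance of riot counts. The proof of that paper's Theorem 1 aims at an entrywise error of order $\sqrt{\ln N/T}$. Under polynomial tails, it asks for a common variance, for $N=O(T^\gamma)$, and for more than $4\gamma+4$ moments.

We ask how far these conditions can be weakened. For undirected networks with row sums at most a fixed $\rho<1$, all three can be dropped. We keep independence and time-invariance of the shocks, and exclude atoms above $3/4$. Gaussian, Cauchy and discrete shocks may then occur in the same network, on arbitrarily different scales. With degrees at most $d$, where $2\le d\le N^{1/3}$, the minimax entrywise error has order

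$$\min\Big\{1,\ \sqrt{\frac{\ln N}{T}}+\frac{d\ln N}{T}\Big\}.$$

The first term in the sum is the rate for standard normal shocks. The second is the whole cost of not knowing the distributions. It does not change the order of the panel length needed to find all links when they exceed a minimum size.

The main idea is that any two networks disagree about a sign. Each network turns outcomes into residuals that it claims are independent. We show that there is always a residual of the first network and a residual of the second that move together according to one network and in opposite directions according to the other. A bounded statistic decides between them, so no moments are needed.

The closest guarantee we know is that of Rayas et al. (2022), who estimate a symmetric coefficient matrix at rate $\sqrt{\ln N/T}$. They allow signed links and an unknown diagonal, but need a known shock covariance and an incoherence condition. They require $T\gtrsim d^2\ln N$ for sub-Gaussian outcomes, and $T$ polynomial in $N$ under bounded moments. Robust covariance estimators attain the Gaussian rate with four moments (Avella-Medina et al., 2018). The rank methods of Liu et al. (2012) need no moments but assume a Gaussian copula. Bhattacharjee and Jensen-Butler (2013) use symmetry to identify spatial weights from covariances.

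A second literature relies on shocks not being Gaussian. Anderson et al. (2015) allow heavy tails, but need a margin of non-Gaussianity, polynomially many observations in $N$, and either more than one moment or orthogonal mixing. Oh et al. (2026) study directed networks with feedback, assuming sub-Gaussian tails and at most one Gaussian shock. To our knowledge, ours is the first rate that is uniform over Gaussian and arbitrarily heavy-tailed shocks.

We borrow several tools. Building an estimator from pairwise tests is due to Le Cam and Birgé (see Birgé, 2006). The sign of our statistic reflects regression dependence (Lehmann, 1966), and our identification argument uses a discrete form of the inequality of Kato (1972). The construction behind Theorem 2(b) adapts that of Ren et al. (2015).

**Outline.** Section 2 states the model. Section 3 gives the estimator, the bounds and the algorithm. Section 4 treats rare events. The appendix contains the proofs.

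## 2 Setup

A researcher observes $y_1,\dots,y_T\in\mathbb R^N$, with $N,T\ge2$, generated by

$$y_t=Gy_t+\epsilon_t. \tag{1}$$

The researcher knows bounds $d\in\{1,\dots,N-1\}$ and $\rho\in(0,1)$.

**Assumption 1 (Network).** $G$ is symmetric and non-negative with zero diagonal. Each row has at most $d$ non-zero entries and sums to at most $\rho$.

Write $\mathcal G$ for this set of networks. Marray (2025) also allows directed networks, but these are not identified in general, even with standard normal shocks (Appendix A1). Our upper bounds hold for each $G\in\mathcal G$, however characteristics shaped its formation.

**Assumption 2 (Shocks).** The $\epsilon_{it}$ are independent across $i$ and $t$. The distribution $F_i$ of $\epsilon_{it}$ does not depend on $t$ and gives no point probability above $3/4$.

The $F_i$ are unknown and need not be centred, so they absorb individual fixed effects. We omit other covariates. Section 4 relaxes the bound on atoms.

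Throughout, $\|\cdot\|_{\max}$ is the largest absolute entry. Absolute values and inequalities for matrices are entrywise. The letter $K$ denotes absolute constants, and subscripts show any dependence on parameters. We set

$$\alpha=(1-\rho)^2/4,\qquad \beta=1/(1-\rho).$$

For two networks $G,H$, write $B=I-G$ and $C=I-H$, with columns $b_i$ and $c_j$. Write $\Delta=G-H$ and $m=\|\Delta\|_{\max}$.

We work with the differences $x_t=y_{2t}-y_{2t-1}$ for $t\le n=\lfloor T/2\rfloor$, and $\mathbb E_n$ denotes an average over them. If $G$ is true, the residuals $\xi_i=b_i'x$ are independent. Each is a difference of two independent copies of a shock, so it has a non-negative characteristic function.

## 3 Estimation

If $G$ is true, then $c_j'x$ equals $(B^{-1}C)_{ij}\,b_i'x$ plus independent noise. If $H$ is true, then $b_i'x$ equals $(C^{-1}B)_{ji}\,c_j'x$ plus independent noise. For some pair, these slopes contradict each other.

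**Proposition 1.** For distinct $G,H\in\mathcal G$, there are $i\ne j$ such that $(B^{-1}C)_{ij}$ and $(C^{-1}B)_{ji}$ have opposite signs and both have absolute value at least $\alpha m$.

### 3.1 Objective function

Let $k(u)=1/(1+u^2)$ and $\psi(u)=u/(1+|u|)$. We measure how concentrated a residual $w'x$ is at scale $s$ by

$$\hat q(w,s)=\mathbb E_n\,k(w'x/s).$$

Let $\hat s(w)$ be the positive solution of $\hat q(w,s)=15/16$. It is unique if it exists, and we set $\hat s(w)=1$ otherwise. We measure the co-movement of two residuals by

$$\hat\tau(w,v)=\mathbb E_n\Big[\psi\Big(\frac{w'x}{\hat s(w)}\Big)\psi\Big(\frac{v'x}{\hat s(v)}\Big)\Big].$$

Consider the prediction that $v'x$ has slope $a$ on $w'x$. We call $(w,v,a)$ *confirmed at level* $z>0$ if

$$\operatorname{sgn}(a)\,\hat\tau(w,v)>\begin{cases}z/400&\text{when }\hat s(w)\ge\hat s(v),\\-z/400&\text{otherwise.}\end{cases} \tag{2}$$

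Thus a visible effect is demanded only from the residual with the larger scale. Adding two such inequalities gives the following.

**Exclusion.** If $a$ and $b$ have opposite signs, $(w,v,a)$ and $(v,w,b)$ cannot both be confirmed at the same level.

To obtain the right dependence on $d$, we compare signs only after comparing concentration. Define the lead of $G$ over $H$ as

$$\ell(G,H)=\max_j\ \max_{s\in\{\hat s(b_j),\hat s(c_j)\}}\big[\hat q(b_j,s)-\hat q(c_j,s)\big].$$

For distinct networks, say that $H$ *refutes* $G$ if either

1. $\ell(H,G)>34\beta m$; or
2. $\ell(G,H)\le34\beta m$, and for some $i\ne j$ with $|(B^{-1}C)_{ij}|\ge\alpha m$, the prediction $(b_i,c_j,(B^{-1}C)_{ij})$ is not confirmed at level $\alpha m$.

Our objective is

$$\mathcal R(G)=\sup\{\|G-H\|_{\max}:H\in\mathcal G\text{ refutes }G\},\qquad \sup\emptyset=0.$$

The estimator $\hat G$ is any member of $\mathcal G$ with $\mathcal R(\hat G)\le\inf_{\mathcal G}\mathcal R+1/T$. These conditions are semialgebraic in the data, so the choice can be made measurably.

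### 3.2 Theoretical properties

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-1/N$,

$$\|\hat G-G\|_{\max}\le K\Big[\frac1{(1-\rho)^2}\sqrt{\frac{\ln N}T}+\frac{d\ln(NT)}{(1-\rho)^5\,T}\Big]\le K_\rho\Big[\sqrt{\frac{\ln N}T}+\frac{d\ln N}T\Big].$$

Neither term can be removed. Call an error $e$ *unavoidable* in a class of models if every estimator has entrywise error at least $e$, with probability at least $1/3$, under some model in the class.

**Theorem 2.** There are absolute constants $N_0$ and $c>0$ such that the following hold for $N\ge N_0$ and networks in $\mathcal G$.

(a) Let $0<\theta\le\min\{\rho,1/8\}$ and $T\le\theta^{-2}\ln N/24$. Error $\theta/2$ is unavoidable with standard normal shocks, even if all links have weight $\theta$ and lie in a known matching.

(b) Let $2\le d\le N^{1/3}$. With Gaussian shocks of unknown, unequal variances, the following error is unavoidable:

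$$c\min\Big\{\rho,\ \sqrt{\frac{\ln N}T}+\frac{d\ln N}T\Big\}.$$

(c) Let $d\ge100\,T\ln(2T)$. Error $\rho/4$ is unavoidable even if all individuals share one unknown continuous shock distribution.

Part (a) applies even when characteristics leave each individual a single possible partner. Parts (b) and (c) show that unequal scales and heavy tails each make sparsity necessary. With standard normal shocks it is not necessary (Appendix A1).

If all links weigh at least $\theta$, degrees are at most $1/\theta$. The second term in Theorem 1 then costs only a constant factor.

**Corollary 1.** Under Assumptions 1 and 2, suppose every non-zero link is at least a known $\theta$. Compute $\hat G$ with $d=\min\{\lfloor1/\theta\rfloor,N-1\}$. If $T\ge K_\rho\theta^{-2}\ln N$, then with probability at least $1-1/N$ the links are exactly the pairs with $\hat G_{ij}>\theta/2$.

This condition on $T$ is the minimum link size assumption of Marray (2025), with a large enough constant. By Theorem 2(a), its order cannot be improved.

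For bounded degrees, a bound on the spectral radius can replace the bound on row sums.

**Proposition 2.** In Assumption 1, replace the row-sum bound by spectral radius at most $\rho$, and keep Assumption 2. With $\alpha,\beta$ replaced by suitable functions of $d$ and $\rho$, we have $\|\hat G-G\|_{\max}\le K_{d,\rho}\sqrt{\ln N/T}$ with probability at least $1-1/N$.

### 3.3 Implementation

We do not know how to minimise $\mathcal R$ quickly. However, the argument behind Proposition 1 also gives a contraction that can be run on one neighbourhood at a time.

Let $e_j$ be the $j$th unit vector. Let $\mathcal V_j$ contain the vectors $e_j-h$ where $h\ge0$, $h_j=0$, $\|h\|_1\le\rho$, and $h$ has at most $d$ non-zero entries. Put $\mathcal V=\bigcup_j\mathcal V_j$. Fix a level $z$ of order $\sqrt{d\ln(NT)/T}$, specified in Appendix A2.5.

Call a pair $(c,r)\in\mathcal V\times\mathbb R^N$ *$\varepsilon$-admissible* if $(c,v,v'r)$ is confirmed at level $z$ for every $v\in\mathcal V$ with $|v'r|>z+\varepsilon$. Here $c$ is a guess for a column of $B$, and $r$ is a guess for the same column of $B^{-1}$.

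Given a matrix $M$ and a tolerance $\eta$, we define *certificates* recursively.

- A certificate of height $0$ for $j$ is the vector $r=Me_j$.
- A certificate of height $u\ge1$ for $j$ consists of some $c=e_j-h\in\mathcal V_j$ and, for each $l$ with $h_l>0$, a certificate of height $u-1$ for $l$ with vector $r_l$. Its own vector is $r=e_j+\sum_lh_lr_l$, and $(c,r)$ must be $2\rho^u\eta$-admissible.

Let $u^*$ be the least $u\ge1$ with $(2+4u)\beta\rho^u\le1/2$.

**Algorithm 1.** Start from $M=0$ and $\eta=\beta$. Repeat the following $\lceil\log_2T\rceil$ times.

1. For each $j$, find a certificate of height $u^*$. If there is none, stop and return the zero matrix.
2. For each $j$, replace column $j$ of $M$ by that certificate's vector, rounded to multiples of $1/T$.
3. Replace $\eta$ by $\eta/2+3\beta^2z$.

Return the matrix $\tilde G$ whose column $j$ is the top-level $h$ in the last certificate for $j$.

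**Theorem 3.** Under Assumptions 1 and 2, with probability at least $1-1/N$,

$$\|\tilde G-G\|_{\max}\le\frac K{(1-\rho)^2}\sqrt{\frac{d\ln(NT)}T}.$$

For fixed $d$ and fixed rational $\rho$, Algorithm 1 runs in polynomial time on rational data.

For fixed $d,\rho$ and $T\le N$, this is the minimax rate. The exponent in the running time is large, and we do not propose the algorithm for practical use.

## 4 Application: rare events

The outcome in Marray (2025) counts large incidents in a parish during the Swing riots. Shocks to such outcomes may be zero in nearly every period, which violates our bound on atoms. Summing over blocks of periods repairs this.

**Corollary 2.** In Corollary 1, replace the bound $3/4$ on atoms by $1-\pi$, for a known $\pi\in(0,1/2]$. Then $T\ge K_\rho\ln N/(\pi\theta^2)$ periods suffice to find all links with probability at least $1-1/N$. Conversely, let $\theta\le\rho$, $N\ge N_0$ and $T\le\ln N/(8\pi)$. With Bernoulli($\pi$) shocks, every estimator fails with probability at least $1/3$ on some such network.

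For fixed $\theta$ and $\rho$, the panel must therefore be long enough for each individual to have of order $\ln N$ events of their own. This is a statement about rates. Our constants are too large to be informative for the Swing panel, which we do not re-estimate.

## 5 Conclusion

For sparse undirected networks with row sums bounded away from one, independence of the shocks can replace moment conditions. Unknown distributions add a term $d\ln N/T$ to the error, and this term is necessary for $2\le d\le N^{1/3}$. We leave open the best dependence on $1-\rho$, and whether a fast algorithm attains the minimax rate as $d$ grows.

## References

Anderson, J., Goyal, N., Nandi, A., and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Avella-Medina, M., Battey, H., Fan, J., and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, 105(2):271–284.

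Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Bhattacharjee, A. and Jensen-Butler, C. (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics*, 43(4):617–634.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, 42(3):273–325.

Kato, T. (1972). Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, 13:135–148.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11(2):649–660.

Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics*, 37(5):1137–1153.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

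Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics*, 40(4):2293–2326.

Marray, K. (2025). Estimating unobserved networks from heterogeneous characteristics with an application to the Swing riots. Working paper.

Oh, S., Han, S., and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

Rayas, A., Anguluri, R., and Dasarathy, G. (2022). Learning the structure of large networked systems obeying conservation laws. *Advances in Neural Information Processing Systems*, 35:14637–14650.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43(3):991–1026.

# Appendix

## A1 Two examples with standard normal shocks

*Direction is not identified.* Let $G$ be a directed three-cycle with equal weights. It commutes with $G'$, so $(I-G)'(I-G)=(I-G)(I-G)'$. Hence $G$ and $G'$ generate the same distribution of outcomes.

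*Sparsity is not needed.* For $G,H\in\mathcal G$,

$$2\Delta-H\Delta-\Delta G=C^2-B^2=C^2(B^{-2}-C^{-2})B^2.$$

Therefore $m\le8\beta\|B^{-2}-C^{-2}\|_{\max}$. For $T\ge\ln N$, the sample covariance is entrywise within $K_\rho\sqrt{\ln N/T}$ of $B^{-2}$ with high probability. Matching it entrywise over $\mathcal G$ attains this rate for every $d$.

## A2 Proofs

We begin with two lemmas.

**Lemma 1.** Let $X,U$ be independent with non-negative characteristic functions, and let $Y=aX+U$.

(i) $\mathbb Ek(Y)\le\min\{\mathbb Ek(aX),\mathbb Ek(U)\}$.

(ii) If $\mathbb Ek(aX)\ge7/8$, then $\mathbb Ek(aX)-\mathbb Ek(Y)\ge\mathbb E[1-k(U)]/8$.

(iii) For $s,s'>0$, the quantity $\operatorname{sgn}(a)\,\mathbb E[\psi(X/s)\psi(Y/s')]$ is non-negative. It is at least $\min\{|a|,1\}/200$ if $s\ge s'$, $\mathbb Ek(X/s)\le31/32$ and $\mathbb Ek(Y/s')\ge29/32$.

*Proof.* Let $\Lambda$ be an independent standard exponential variable, so that $k(u)=\mathbb E\cos(\Lambda u)$. Let $\varphi$ and $\varphi_U$ be the characteristic functions of $aX$ and $U$. Both take values in $[0,1]$, and $\mathbb Ek(Y)=\mathbb E[\varphi(\Lambda)\varphi_U(\Lambda)]$. This gives (i).

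For (ii), fix $u$ and put $Z=1-\cos(\Lambda u)$. Then

$$\mathbb EZ=\frac{u^2}{1+u^2},\qquad \mathbb EZ^2=\frac{6u^4}{(1+u^2)(1+4u^2)}\le6(\mathbb EZ)^2.$$

Also $\mathbb E(1-\varphi(\Lambda))^2\le\mathbb E(1-\varphi(\Lambda))\le1/8$. By Cauchy–Schwarz,

$$\mathbb E[\varphi(\Lambda)Z]\ge(1-\sqrt{3/4})\,\mathbb EZ\ge(1-k(u))/8.$$

Integrating $u$ against the law of $U$ gives (ii).

For (iii), we may assume $a>0$, replacing $X$ by $-X$ if necessary. The function $g(v)=\mathbb E\psi(v+U/s')$ is odd because $U$ is symmetric. Since $\psi'(v)=(1+|v|)^{-2}$,

$$\psi'(v+u)\ge\psi'(v)\psi'(u)\ge\psi'(v)k(u)/2.$$

Integrating and using (i) gives $g(v)\ge\frac12\psi(v)\,\mathbb Ek(Y/s')$ for $v\ge0$. The quantity in (iii) equals $\mathbb E[\psi(|X|/s)\,g(a|X|/s')]$, so it is non-negative.

If $s\ge s'$, monotonicity and concavity give $\psi(a|X|/s')\ge\min\{a,1\}\psi(|X|/s)$. As $\psi^2\ge(1-k)/2$, the quantity is at least $\frac14\cdot\frac{29}{32}\cdot\frac1{32}\min\{a,1\}\ge\min\{a,1\}/200$. ∎

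Let $\mathcal W$ be the set of vectors with at most $d+1$ non-zero entries. Let $\mathcal F$ contain the functions

$$k(w_1'x)-k(w_2'x)\quad\text{and}\quad\tfrac12\psi(w_0'x)\big[\psi(w_1'x)-\psi(w_2'x)\big],\qquad w_0,w_1,w_2\in\mathcal W.$$

All are bounded by one in absolute value.

**Lemma 2.** Put $\delta=K\sqrt{\ln N/T}$ and $\zeta=Kd\ln(NT)/T$, for a large enough absolute $K\ge1$. For each fixed $\lambda\in(0,1]$, with probability at least $1-1/N$,

$$|(\mathbb E_n-\mathbb E)\,\psi(u\xi_i)\psi(v\xi_j)|\le\delta\quad\text{for all }i\ne j\text{ and }u,v\in\mathbb R, \tag{3}$$

$$|(\mathbb E_n-\mathbb E)f|\le\lambda\,\mathbb Ef^2+\zeta/\lambda\quad\text{for all }f\in\mathcal F. \tag{4}$$

*Proof.* Kiefer (1961) shows that any bivariate distribution function $F$ and its empirical version $F_n$ satisfy $\Pr(\sup|F_n-F|>t)\le Ke^{-nt^2}$. Write $\psi(u)=-1+\int1\{u>t\}\,d\psi(t)$. Each product in (3) is then a signed mixture, of total mass at most $9$, of constants and indicators of half-planes and quadrants. A union bound over $i,j$ gives (3) with probability at least $1-1/(2N)$.

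For (4), fix any $2n$ points. Split $\mathbb R$ into $O(n)$ intervals on which $k$ and $\psi$ vary by at most $1/(2n)$. For each support of size $d+1$, consider the $O(n^2)$ hyperplanes of vectors $w$ for which $w'x$ equals an endpoint at one of the points. They cut $\mathbb R^{d+1}$ into at most $(Kn^2)^{d+1}$ faces. Taking one $w$ per face and support gives at most $e^V$ members of $\mathcal F$, with $V\le Kd\ln(NT)$, that approximate every member within $1/n$ at these points. Their squares approximate $\mathcal F^2=\{f^2:f\in\mathcal F\}$ within $2/n$.

We now symmetrise with a quadratic offset, as in Liang et al. (2015). For $u\in(0,1/2]$, let

$$Z=\sup_f\big[(\mathbb E_n-\mathbb E)f-u(\mathbb E_n+\mathbb E)f^2\big],$$

where $f$ ranges over one of $\mathcal F$, $-\mathcal F$ and $\mathcal F^2$. Take an independent copy $(\tilde x_t)$ of the sample and independent random signs $\sigma_t$. Jensen's inequality and exchangeability give

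$$\mathbb Ee^{nuZ}\le\mathbb E\sup_f\exp\Big\{u\sum_t\sigma_t\big(f(x_t)-f(\tilde x_t)\big)-u^2\sum_t\big(f(x_t)^2+f(\tilde x_t)^2\big)\Big\}.$$

Replacing $f$ by its approximation changes the exponent by at most $4$. For a fixed $f$, the expectation over the signs is at most one, since $\cosh t\le e^{t^2/2}$. Hence $\mathbb Ee^{nuZ}\le e^{V+4}$. With $V'=V+4+\ln(6N)$, Markov's inequality gives $Z\le V'/(nu)$ with probability at least $1-1/(6N)$.

Apply this to $\mathcal F^2$ with $u=1/2$. Since $f^4\le f^2$, we get $\mathbb E_nf^2\le3\mathbb Ef^2+4V'/n$. Then apply it to $\pm\mathcal F$ with $u=\lambda/4$. This gives $|(\mathbb E_n-\mathbb E)f|\le\lambda\mathbb Ef^2+5V'/(n\lambda)$, which is (4). ∎

From now on, $\mathbb E$ integrates over a fresh draw of $x$, with estimated scales held fixed.

Suppose that (4) holds and $\lambda+\zeta/\lambda\le1/32$. Taking $w_2=0$ shows that $\hat q(w,s)$ is within $1/32$ of $\mathbb Ek(w'x/s)$ for all $w\in\mathcal W$ and $s>0$. For $w\ne0$, the variable $w'x$ is a non-trivial combination of independent shocks, so

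$$\Pr(w'x=0)\le3/4. \tag{5}$$

Hence $\hat q(w,s)$ increases from at most $25/32$ to $1$, and the equation defining $\hat s(w)$ has a solution. Therefore

$$29/32\le\mathbb Ek\big(w'x/\hat s(w)\big)\le31/32\quad\text{for all non-zero }w\in\mathcal W. \tag{6}$$

### A2.1 Proposition 1

*Proof.* Put $P=B^{-1}\Delta=B^{-1}C-I$ and $Q=\Delta C^{-1}=I-BC^{-1}$. For $i\ne j$, the two slopes are $P_{ij}$ and, by symmetry, $-Q_{ij}$. Let $\mathcal E_{ij}=\min\{|P_{ij}|,|Q_{ij}|\}$ if $i\ne j$ and $P_{ij}Q_{ij}>0$, and let $\mathcal E_{ij}=0$ otherwise. We must show that $\|\mathcal E\|_{\max}\ge\alpha m$.

We have $P=\Delta+GP$ and $Q=\Delta+QH$. Off the diagonal,

$$|P_{ij}|+|Q_{ij}|=|P_{ij}-Q_{ij}|+2\mathcal E_{ij}\le(G|P|)_{ij}+(|Q|H)_{ij}+2\mathcal E_{ij}.$$

The same upper bound holds on the diagonal, because $\Delta_{ii}=0$. Thus $B|P|+|Q|C\le2\mathcal E$.

Multiply on the left by $B^{-1}\ge I$ and on the right by $C^{-1}\ge I$ to get

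$$|P|\le|P|C^{-1}+B^{-1}|Q|\le2B^{-1}\mathcal EC^{-1}. \tag{7}$$

The rows and columns of both inverses sum to at most $\beta$. Since $\Delta=BP$, we obtain $m\le2\|P\|_{\max}\le4\beta^2\|\mathcal E\|_{\max}$. ∎

### A2.2 Theorem 1 and Corollary 1

*Proof.* Let $G$ be the true network. Set

$$\lambda=10^{-7}\alpha/\beta,\qquad r_*=800(\delta+2\zeta/\lambda)/\alpha.$$

We show that $\|\hat G-G\|_{\max}\le r_*+1/T$ on the event of Lemma 2. This is trivial if $r_*\ge1$. Otherwise $\lambda+\zeta/\lambda\le1/32$, so (6) holds. Fix any $H\in\mathcal G$ with $m>r_*$, and note that $\zeta/\lambda\le\beta m$.

**Step 1: concentration.** Fix $j$ and $s\in\{\hat s(b_j),\hat s(c_j)\}$. Write $c_j'x=a_j\xi_j+U_j$, where $U_j$ is a combination of the other residuals. Then

$$|a_j-1|=|(B^{-1}\Delta)_{jj}|\le\beta m. \tag{8}$$

Put $D_j(s)=\mathbb E[1-k(U_j/s)]$. We claim that

$$\hat q(b_j,s)-\hat q(c_j,s)\ge D_j(s)/16-34\beta m. \tag{9}$$

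If $\beta m>1/32$, the right side is below $-1$ and there is nothing to prove. So let $\beta m\le1/32$. For all real $a$ and $u$,

$$|k(au)-k(u)|=\frac{|a^2-1|\,u^2}{(1+u^2)(1+a^2u^2)}\le\frac{|a^2-1|}{(1+|a|)^2}\le|a-1|. \tag{10}$$

We have $\mathbb Ek(a_j\xi_j/s)\ge7/8$. For $s=\hat s(b_j)$ this follows from (6), (8) and (10). For $s=\hat s(c_j)$ it follows from (6) and Lemma 1(i).

Let $f=k(a_j\xi_j/s)-k(c_j'x/s)\in\mathcal F$. Lemma 1(ii) gives $\mathbb Ef\ge D_j(s)/8$. Also $|f|\le\min\{|U_j|/s,1\}$, so $\mathbb Ef^2\le2D_j(s)$. By (4),

$$\mathbb E_nf\ge D_j(s)/16-\beta m.$$

By (8) and (10), replacing $a_j$ with $1$ in the first term of $f$ costs at most another $\beta m$. This proves (9). In particular,

$$\ell(H,G)\le34\beta m. \tag{11}$$

**Step 2: signs.** Suppose that $\ell(G,H)\le34\beta m$. Fix $i\ne j$, and put $s=\hat s(b_i)$ and $s'=\hat s(c_j)$. By (9), $D_j(s')\le1088\beta m$. Write

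$$\psi(\xi_i/s)\,\psi(c_j'x/s')=\psi(\xi_i/s)\,\psi(a_j\xi_j/s')+2f.$$

Here $f\in\mathcal F$ and $|f|\le\min\{|U_j|/s',1\}$, so $\mathbb Ef^2\le2D_j(s')$. By (3) and (4), $\hat\tau(b_i,c_j)$ differs from the expectation of the left side by at most

$$\delta+4352\lambda\beta m+2\zeta/\lambda<\alpha m/400.$$

Now let $a=(B^{-1}C)_{ij}$ satisfy $|a|\ge\alpha m$. Apply Lemma 1(iii) with $X=\xi_i$ and $Y=c_j'x$, using (6) and $\alpha m\le1$. The expectation multiplied by $\operatorname{sgn}(a)$ is non-negative, and it is at least $\alpha m/200$ when $s\ge s'$. Hence $(b_i,c_j,a)$ is confirmed at level $\alpha m$.

**Step 3: refutation.** By (11) and Step 2, $H$ does not refute $G$.

We next check that $G$ refutes $H$. If $\ell(G,H)>34\beta m$, the first rule applies. Otherwise take the pair $i,j$ from Proposition 1. Step 2 confirms the prediction of $G$ for this pair. By exclusion, $(c_j,b_i,(C^{-1}B)_{ji})$ is not confirmed. Together with (11), this is the second rule.

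These conclusions hold for every $H$ with $m>r_*$, so $\mathcal R(G)\le r_*$. If $\|\hat G-G\|_{\max}>r_*$, then $G$ refutes $\hat G$, and so

$$\|\hat G-G\|_{\max}\le\mathcal R(\hat G)\le r_*+1/T.$$

This gives the first inequality of the theorem. For the second, $\ln(NT)\le5\ln N$ when $T\le N^4$. When $T>N^4$, we have $d\ln(NT)/T\le2T^{-3/4}\ln T\le K/\sqrt T$.

In Corollary 1, the row sums force all degrees to be at most $1/\theta$. For a large enough $K_\rho$, the bound in Theorem 1 is then below $\theta/2$. ∎

### A2.3 Theorem 2

*Proof.* In each case we give two priors such that any network from one differs from any network from the other by $\theta$ in some entry. If the two induced laws of the data are within $1/3$ in total variation, error $\theta/2$ is unavoidable.

**(a)** Compare the empty network with a single link of weight $\theta$, placed uniformly on one of $\lfloor N/2\rfloor$ disjoint pairs. For one pair and one period, the likelihood ratio has second moment

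$$\prod_\pm\frac{(1\pm\theta)^2}{\sqrt{2(1\pm\theta)^2-1}}\le(1-12\theta^2)^{-1/2}\le e^{12\theta^2}.$$

The ratios for different pairs are independent under the empty network. The chi-squared divergence of the mixture is therefore at most $e^{12T\theta^2}/\lfloor N/2\rfloor\le\sqrt N/\lfloor N/2\rfloor$, which tends to zero.

**(b)** Given (a), it suffices to treat $\theta=\min\{\rho,\,1/8,\,d\ln N/(48T)\}$. Put $v=(1-\theta)^2/(1+\theta)^2$, and define $u>0$ by $2du^2=1-v$. Note that $1-v\le4\theta\le1/2$. Give individuals $3,\dots,N$ shock variance $L^2$. We compare two cases.

- Under the null, the only link joins $1$ and $2$ with weight $\theta$. Their shocks have variance $(1-\theta)^2$.
- Under the alternative, $1$ and $2$ are not linked and their shocks have variance $v$. Both are linked, with weight $u/L$, to each member of a uniformly random $d$-subset $S$ of the others.

For large $L$, all these networks lie in $\mathcal G$. Transform the data to $y_\pm=(y_1\pm y_2)/\sqrt2$ and $z_l=y_l/L$ for $l\ge3$, and let $L\to\infty$. For each $S$, the covariance has a non-singular limit, so the law converges in total variation.

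In the limit, $y_-$ is normal with variance $v$ and independent of $(y_+,z)$ in both cases. Under the null, $(y_+,z)$ is standard normal, with density $p_0$. Given $S$, it has density $p_S$ with covariance $I+A_S$, where

$$A_S=\begin{pmatrix}0&\gamma_S'\\\gamma_S&0\end{pmatrix},\qquad\gamma_S=\sqrt2\,u\,1_S.$$

For two subsets with $J=|S\cap\tilde S|$, a Gaussian integral gives

$$\int\frac{p_Sp_{\tilde S}}{p_0}=\det(I-A_SA_{\tilde S})^{-1/2}=\frac1{1-(1-v)J/d}\le e^{8\theta J/d}.$$

A fixed set of size $j$ lies in a random $\tilde S$ with probability at most $(d/(N-2))^j$. Expanding over subsets of $S$ gives $\mathbb E(1+t)^J\le(1+td/(N-2))^d$ for $t\ge0$. So over $T$ periods,

$$1+\chi^2\le\mathbb E\,N^{J/6}\le\exp\big(d^2N^{1/6}/(N-2)\big).$$

The right side tends to one because $d\le N^{1/3}$. For $N\ge N_0$ and a large finite $L$, the total variation is at most $1/3$.

**(c)** Let every shock be standard normal, multiplied by $L$ with probability $1/(20T)$. Call the latter event a jump. Put $\theta=\rho/2$ and $S=\{3,\dots,d+1\}$. Let $W$ be a $2\times(d-1)$ matrix of independent uniform variables on $[0,\omega]$, and let

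$$B_0=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}.$$

Under the first prior, $1$ and $2$ are linked with weight $\theta$, and their links to $S$ are $W/L$. Under the second, they are not linked, and their links to $S$ are $B_0^{-1}W/L$. There are no other links. Given $\omega$, both priors lie in $\mathcal G$ for large $L$.

Call the pattern of jumps *good* if $1$ and $2$ never jump and, for each period, some member of $S$ jumps in that period only. The pattern fails to be good with probability at most

$$\tfrac1{10}+T\exp\big(-0.95(d-1)/(20T)\big)\le\tfrac15.$$

Reveal the pattern, which has the same law under both priors, and suppose it is good. Divide each outcome by $L$ when its own shock jumps. Given $W$, the rescaled data are Gaussian and converge in total variation as $L\to\infty$.

In the limit, the outcomes of $3,\dots,N$ are independent standard normals. The $2\times T$ matrix of outcomes of $1$ and $2$ is $B_0^{-1}WZ+E$. Here $Z$ holds the rescaled jumps of $S$, with zeros elsewhere. The Gaussian matrix $E$ is independent of $W$ and of the other individuals' outcomes. Only the law of $E$ differs between the priors, and it does not depend on $\omega$.

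Almost surely $Z$ has rank $T$. So given $Z$, the matrix $B_0^{-1}WZ/\omega$ has a Lebesgue density that does not depend on $\omega$. By continuity of translation in $L^1$, adding $E/\omega$ has a vanishing effect in total variation as $\omega\to\infty$. Choose $\omega$ large and then $L$ large. By dominated convergence, the two laws of the data are within $1/3$. ∎

### A2.4 Proposition 2

*Proof.* Inequality (7) still holds. Let $\|\cdot\|$ be the spectral norm, which is monotone on non-negative matrices. From $|\Delta|\le(I+G)|P|$ and (7), we get $\||\Delta|\|\le4\beta^2\|\mathcal E\|$.

Choose an integer $u\ge1$ with $4\beta^3\rho^u\le1/2$. Let $J$ be the zero-one matrix marking the support of $\sum_{a<u}G^a|\Delta|$. It has at most $2ud^u$ ones in each row and column. Since $\mathcal E\le|P|\le B^{-1}|\Delta|$,

$$\mathcal E\le\|\mathcal E\|_{\max}J+G^uB^{-1}|\Delta|.$$

Hence $\|\mathcal E\|\le2ud^u\|\mathcal E\|_{\max}+\beta\rho^u\||\Delta|\|$. Combining the bounds gives

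$$m\le\||\Delta|\|\le16\beta^2ud^u\|\mathcal E\|_{\max}.$$

Also, Cauchy–Schwarz gives $|(B^{-1}\Delta)_{jj}|\le\sqrt{2d}\,\beta m$.

The proof of Theorem 1 uses row sums only through Proposition 1, inequality (8), and $m\le1$, which remains true. It therefore applies with $(\alpha,\beta)$ replaced by $((16\beta^2ud^u)^{-1},\sqrt{2d}\,\beta)$. As the error never exceeds one, the term in $\ln N/T$ can be absorbed into $K_{d,\rho}\sqrt{\ln N/T}$. ∎

### A2.5 Theorem 3

*Proof.* Take $z$ to be a multiple of $1/T$ between $2000\sqrt\zeta$ and $4000\sqrt\zeta$. The error bound is trivial if $z>1$, so assume $z\le1$.

Apply Lemma 2 with $\lambda=\sqrt\zeta$. Then (6) holds, and every $\hat\tau(w,v)$ with $w,v\in\mathcal V$ is within $4\sqrt\zeta<z/400$ of its expectation. By Lemma 1(iii),

$$(b_i,v,(B^{-1}v)_i)\text{ is confirmed at level }z\text{ whenever }v\in\mathcal V\text{ and }|(B^{-1}v)_i|\ge z. \tag{12}$$

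We show by induction that $\|M-B^{-1}\|_{\max}\le\eta$ in every round. This is true at the start.

**Step 1: certificates exist.** Use the true columns $b_l$ at every node. Since $B^{-1}e_j=e_j+\sum_lG_{lj}B^{-1}e_l$, the vector at height $u$ satisfies $\|r-B^{-1}e_j\|_{\max}\le\rho^u\eta$. Thus $|v'r-(B^{-1}v)_j|\le2\rho^u\eta$ for every $v\in\mathcal V$. Admissibility follows from (12).

**Step 2: every certificate is accurate.** For a certificate for $j$ with vector $r$, define the vector $Q=e_j-Br$. At height $u\ge1$, also put $P=B^{-1}c-e_j$ and $\varepsilon=2\rho^u\eta$. Write $Q_l$ for the corresponding vectors of its sub-certificates. Then

$$P=(c-b_j)+GP,\qquad Q=(c-b_j)+\sum_lh_lQ_l,\qquad(c-b_j)_j=0.$$

For $i\ne j$, the entries $P_i$ and $Q_i$ cannot share a sign while both exceeding $z+\varepsilon$ in absolute value. If they did, (12) would confirm $(b_i,c,P_i)$ and admissibility would confirm $(c,b_i,-Q_i)$, contradicting exclusion.

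As in Proposition 1, it follows that $B|P|+|Q|\le\sum_lh_l|Q_l|+2(z+\varepsilon)\mathbf 1$. Multiplying by $B^{-1}$ gives

$$|P|+B^{-1}|Q|\le\sum_lh_lB^{-1}|Q_l|+2\beta(z+2\rho^u\eta)\mathbf 1.$$

At height zero, the entries of $B^{-1}|Q|$ are at most $2\beta\eta$. By induction on the height, the entries of $|P|+B^{-1}|Q|$ at height $u$ are at most

$$(2+4u)\beta\rho^u\eta+2\beta^2z.$$

At height $u^*$, this is at most $\eta/2+2\beta^2z$. Now $r-B^{-1}e_j=-B^{-1}Q$, and rounding costs at most $1/T\le z$. So the updated $M$ is within the updated $\eta$ of $B^{-1}$.

After the last round, $\eta\le\beta/T+6\beta^2z\le7\beta^2z$. The last certificates therefore satisfy $\|c-b_j\|_{\max}=\|BP\|_{\max}\le14\beta^2z$.

**Step 3: running time.** For fixed $d$ and $\rho$, a certificate is a tree of bounded size. There are polynomially many ways to label its nodes with individuals.

Given the labels, admissibility is a first-order condition on boundedly many real variables: the weights in the tree, the $d$ weights of $v$, and the scales. We enumerate the polynomially many supports of $v$, reusing the same variables for each. We also enumerate the $T^{O(d)}$ sign patterns of $(c'x_t)_t$ and $(v'x_t)_t$, which removes the absolute values in $\psi$. Clearing denominators leaves polynomially many polynomials of degree $O(T)$.

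With a fixed number of variables, such a formula can be decided, and a satisfying point found, in time polynomial in the number, degrees and bit size of its polynomials (Basu et al., 2006, Chapters 13–14). Rounding keeps the bit size of $M$ under control across rounds. ∎

### A2.6 Corollary 2

*Proof.* Sum the differences $x_t$ over disjoint blocks of length $u=\lceil1/\pi\rceil$. The block sums are independent and identically distributed. Their residuals are independent, with non-negative characteristic functions. The proof of Theorem 1 uses only these facts and (5).

For $w\ne0$, a block sum of $w'x_t$ adds $u$ independent symmetric terms, each non-zero with probability at least $\pi$. Condition on their absolute values. If any is non-zero, the sum vanishes with probability at most $1/2$. So the sum vanishes with probability at most $(1+e^{-1})/2<3/4$, which is (5). There are of order $\pi T$ blocks, and Corollary 1 applies.

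For the converse, link each of $\lfloor N/2\rfloor$ disjoint pairs independently with probability $1/2$ and weight $\theta$. A pair receives no shock in any period with probability $(1-\pi)^{2T}\ge e^{-4\pi T}\ge N^{-1/2}$. With probability tending to one, some pair receives none. Given the data, the presence of its link is a fair coin. So every estimator fails with probability at least $1/3$ once $N\ge N_0$. ∎
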